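# Coverage Is Not Truncation: Minimax Coordinate Budgets for Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction that keeps $k$ coordinates need not keep the first $k$. We determine how many coordinates preserve the minimax precision of a linear target when they may be selected at random and sequentially. If truncation leaves target ambiguity $k^{-r}$ and the target weights decay as $j^{-\gamma}$, the necessary and sufficient budget falls from order $T^{1/(2r)}$ to order $T^{\max\{1/(2r+1),(1-\gamma)/r\}}$. When the first exponent is larger, we find the exact minimax constant over all selections and estimators, under squared loss for weighted power budgets with $p\ge2$ and under absolute loss for $p>2$. For the Sobolev ball under absolute loss, a nonlinear estimator attains the corresponding constant in an explicit range, and the constant provably fails for data-independent selections at small budgets. We also determine when a finite multiple of the critical budget is lossless. In a reference Poisson model, the exact lossless budget drops from $0.810\,T^{1/3}$ to $1.248\,T^{1/4}$. When the second exponent is at least as large, no finite multiple is lossless.

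## 1 Introduction

A fixed set of observed coordinates allows the parameter to align with the target on everything omitted. Random selection prevents this alignment, but it amplifies the measurement noise of rarely selected coordinates. We ask how small a coordinate budget can be, once the selection is free, without losing the precision of full observation. The answer depends on which of these two effects binds, and on how much of the parameter constraint the leading coordinates have already used.

### 1.1 Motivating settings

**Validation across many strata.** A population summary may involve many small strata, of which only $k$ can be validated. An investigator can validate the $k$ most influential strata, or replace some of them by a probability sample of the rest. The second design trades an unidentified contribution for sampling error.

**Audits across operating conditions.** A classifier may be audited on $k$ conditions, with $T$ labels for each. When many conditions have small weights, each audited condition must represent many others, and its label noise is multiplied accordingly. This noise can determine the budget even when coverage is adequate.

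### 1.2 Statistical problem and contribution

Zhu et al. (2026) compare the minimax absolute risks of reduced and full observation. They call a target accessible when the risk ratio is bounded, and call the reduction lossless when the ratio tends to one. For prefix truncation they obtain the critical order $T^{1/(2r)}$, an exact risk that couples noise with omission, and a Poisson threshold at which critical-order truncation becomes lossless. Their definition of a reduction allows any parameter-independent randomization, but their coordinate budgets concern prefixes. We optimize over all coordinate selections.

Randomization gains half a power of the sample size in many integration problems (Bakhvalov, 1959; Novak, 1988), and observation noise limits that gain (Cai et al., 2022; Blanchet et al., 2023). These results concern rates. Exact squared-loss results are classical for equally weighted sums (Bickel and Lehmann, 1981; Hodges and Lehmann, 1982; Mathé, 1995). Cheng and Li (1983) and Stenger (1989) study minimax surveys with auxiliary variables. More recently, Aronow and Lopatto (2026) solve the design problem for unequal coordinatewise bounds among unbiased estimators, and Sudijono et al. (2026) allow arbitrary estimators in experiments with common outcome bounds. Belitser (2015) allocates measurements deterministically to recover a whole sequence. Our problem combines unequal weights, a shared constraint and parameter-dependent noise, and our lower bounds cover biased estimators and sequential selection.

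**Two budget exponents.** Theorem 1 gives necessary and sufficient conditions for accessibility, and for the existence of a lossless budget of critical order. The saving over truncation is always polynomial. The lossless plateau of Zhu et al. survives at the new critical order only when $(2\gamma-1)(2r+1)>1$.

**Exact risk and losslessness.** In that regime, Theorem 2 identifies the risk constant and an attaining design, and Corollary 3 gives the exact Poisson lossless budget. On the Sobolev ball, a few omitted coordinates can carry the whole error. Proposition 4 shows that this can make the Gaussian absolute-risk constant unattainable by data-independent selection.

## 2 Experiment and selection

Let $\{P_t\}$ be a one-parameter natural exponential family indexed by its mean, with $[-L,L]$ inside the open mean range. On $[-L,L]$, its variance function $\nu$ is Lipschitz and satisfies $0<\underline\nu\le\nu\le\bar\nu$. The full experiment observes independent $X_j$, $j\ge1$, where $X_j$ averages $T$ draws from $P_{\theta_j}$. The *Gaussian model* has $\nu=1$. The *Poisson model* has $P_t=\operatorname{Pois}(1+t)-1$, $L<1$ and $\nu(t)=1+t$.

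For $2\le p<\infty$ and $\beta>0$, the parameter class and target are
$$
\Theta=\{\theta:\|\theta\|\le L\},\qquad \|\theta\|^p=\sum_jj^{p\beta}|\theta_j|^p,\qquad Q(\theta)=\sum_jq_j\theta_j .
$$
The case $p=2$ is the Sobolev ball. We assume $0<q_j\sim c_qj^{-\gamma}$ with $\gamma>1/2$, and put
$$
a_j=q_jj^{-\beta},\qquad s=\beta+\gamma,\qquad p'=p/(p-1),\qquad r=s-1/p'.
$$
We assume $r>0$. Hölder's inequality gives
$$
B_K:=\sup_{\theta\in\Theta}\Big|\sum_{j>K}q_j\theta_j\Big|=L\Big(\sum_{j>K}a_j^{p'}\Big)^{1/p'}\asymp K^{-r}.
$$

A *$k$-selection* reveals at most $k$ of the $X_j$, one at a time. Each index may depend on an independent random seed and on the values already revealed. The selection is *data-independent* if the indices depend on the seed alone. Every selection is a parameter-independent randomization of the full observation. Define
$$
R_i^*(T,k)=\inf_{k\text{-selections}}\ \inf_{\widehat Q}\ \sup_{\theta\in\Theta}E_\theta|\widehat Q-Q(\theta)|^i,\qquad i=1,2 .
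$$
The parameter is fixed before the seed is drawn, and the expectation includes the seed. Let $R_E^*(T)$ be the minimax absolute risk under full observation, and put $\Lambda_T=R_1^*(T,k_T)/R_E^*(T)$.

A center $u\in\Theta$ determines a noise scale and a residual radius:
$$
V(u)^2=\sum_jq_j^2\nu(u_j),\qquad \rho(u)=(1-\|u\|^p/L^p)^{1/p}.
$$
Write $V_0=V(0)$ and $M=\sup_\Theta V$. The function $V$ is bounded away from zero, and
$$
|V(xu)-V(u)|\le C(1-x),\qquad u\in\Theta,\quad 0\le x\le1. \tag{1}
$$
Let $Z\sim N(0,1)$, $c_0=E|Z|=\sqrt{2/\pi}$ and $G(v,a)=E|vZ+a|$. The function $G$ is jointly convex and increases in $v\ge0$ and in $|a|$. Since $\partial_aG=2\Phi(a/v)-1$, it is concave in $a^2$, and
$$
G(v,a)\le c_0\{v+a^2/(2v)\}. \tag{2}
$$

## 3 Accessibility boundary

Put
$$
\alpha_1=\frac1{2r+1},\qquad \alpha_2=\frac{1-\gamma}{r},\qquad \alpha=\max(\alpha_1,\alpha_2),\qquad
b_\circ^2=\inf_{\|u\|<L}\frac{M^2-V(u)^2}{\rho(u)^2}.
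$$
Both exponents are smaller than the truncation exponent $1/(2r)$. The inequality $\alpha_1>\alpha_2$ is equivalent to $(2\gamma-1)(2r+1)>1$.

**Theorem 1 (Coordinate-budget boundary).** *We have $\sqrt T R_E^*(T)\to c_0M$, and the following hold.*

*(a) $\Lambda_T=O(1)$ if and only if $\liminf k_T/T^\alpha>0$.*

*(b) If $k_T/T^\alpha\to\infty$, then $\Lambda_T\to1$.*

*(c) Some sequence $k_T=O(T^\alpha)$ is lossless if and only if $p=2$, $\alpha_1>\alpha_2$ and $b_\circ>0$. In every other case, losslessness requires $k_T/T^\alpha\to\infty$.*

The first exponent comes from irregular signs on coordinates of order $k$, which leave an error of order $k^{-r-1/2}$. The second comes from a weak common signal on coordinates of order $K=T^{1/(2r)}$. Measuring it through $k$ noisy coordinates costs an error of order $K^{1-\gamma}(kT)^{-1/2}$. Such a signal can use so little of the constraint that it raises the risk even near a center of maximal noise. This removes the lossless plateau when $\alpha_2\ge\alpha_1$.

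## 4 Exact coupled risk

### 4.1 Inclusion profile and risk constant

For real $k>0$, define $\lambda_k>0$ and $f_j=f_j(k)\in(0,1)$ by
$$
a_j^p(1-f_j)=\lambda_k^pf_j^{\,p-1},\qquad \sum_jf_j=k. \tag{3}
$$
Put $n_k=\sum_jf_j(1-f_j)$ and $D_k=L\lambda_kn_k^{1/2-1/p}$. Supplementary Section A shows that (3) has a unique solution and that
$$
D_k\sim Lc_q\kappa^s(2r+1)^{1/p-1/2}\,k^{-r-1/2},\qquad
\kappa=\int_0^1(1-f)^{1/(sp)}f^{-1/(sp')}\,df. \tag{4}
$$
For $p=2$, the probabilities $f_j=a_j^2/(a_j^2+\lambda_k^2)$ have the form of ridge leverage scores (El Alaoui and Mahoney, 2015). The formal limit $p=\infty$ gives the probabilities $\min(1,a_j/\lambda_k)$ of Aronow and Lopatto (2026).

Define
$$
\Gamma(b)=\sup_{u\in\Theta}\{V(u)^2+b^2\rho(u)^2\}^{1/2},\qquad H(b)=\sup_{u\in\Theta}G\{V(u),b\rho(u)\}.
$$
Here $H$ is the risk constant that Zhu et al. obtain for truncation when $\sqrt TB_{k_T}\to b$.

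**Theorem 2 (Minimax risk over all selections).** *Suppose $\alpha_1>\alpha_2$ and $\sqrt TD_{k_T}\to b\in(0,\infty)$.*

*(a) $T R_2^*(T,k_T)\to\Gamma(b)^2$.*

*(b) If $p>2$, then $\sqrt TR_1^*(T,k_T)\to c_0\Gamma(b)$.*

*(c) If $p=2$, all limit points of $\sqrt TR_1^*(T,k_T)$ lie in $[c_0\Gamma(b),H(b)]$. The limit is $c_0\Gamma(b)$ provided that*
$$
b<V_0\quad\text{and}\quad G\{V(u),b\rho(u)\}\le c_0\Gamma(b)\ \text{ whenever }b\rho(u)\ge V_0/3. \tag{5}
$$
*In particular, this holds for $b<V_0/3$.*

*Every upper bound is attained by a data-independent selection.*

**Matching upper and lower bounds.** Under (3), the parameter constraint becomes a $p$th-moment bound on the Horvitz–Thompson summands. It controls their variance and, for $p>2$, supplies Lyapunov's condition. The lower bound places random signs on blocks of coordinates, with an unknown sign frequency in each block. This is a blockwise version of the beta prior used in minimax sampling (Hodges and Lehmann, 1982). Its amplitudes are chosen so that no allocation of $k$ observations improves on (3).

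### 4.2 Poisson lossless transition

For the Poisson model with $p=2$, put $W^2=\sum_jq_j^4j^{-2\beta}$ and $b_c^2=WL/2$.

**Corollary 3 (Exact lossless budget).** *In the Poisson model with $p=2$ and $\alpha_1>\alpha_2$,*
$$
\Lambda_T\to1\quad\Longleftrightarrow\quad
\liminf_{T\to\infty}\frac{k_T}{T^{1/(2s)}}\ \ge\ c_*:=\frac{\pi/(2s)}{\sin\{\pi/(2s)\}}\left(\frac{2Lc_q^2}{W}\right)^{1/(2s)}.
$$
*Suppose $\sqrt TD_{k_T}\to b$ with $0\le b^2-b_c^2\le V_0(V_0-b)/18$, a range containing a right neighborhood of $b_c$. Then*
$$
\Lambda_T^2\longrightarrow1+\frac{(b^2-b_c^2)^2}{b^2M^2}.
$$

*Proof.* On the shell $\|u\|=Lx$, Cauchy–Schwarz gives the maximal variance $v^2=V_0^2+2b_c^2x$. Also $b_c^2<V_0^2/2$, because $W\le\sum_jq_j^2=V_0^2$ and $L<1$. For $b\ge b_c$, put $w^2=b^2(1-x^2)$ and $x_*=b_c^2/b^2$. Completing the square gives
$$
\Gamma(b)^2=M^2+(b^2-b_c^2)^2/b^2,\qquad \Gamma(b)^2-v^2-w^2=b^2(x_*-x)^2 .
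$$
By (2), $G(v,w)\le c_0\Gamma(b)$ whenever $b(x_*-x)\ge w^2/(2v)$. Since $w^2\le2b^2(1-x)$ and $v\ge V_0$, it suffices that $(1-x)(1-b/V_0)\ge1-x_*$. If $w\ge V_0/3$, then $1-x\ge V_0^2/(18b^2)$, so this inequality holds throughout the stated range. Thus (5) holds, and Theorem 2(c) gives the limit.

By (4), $b=b_c$ corresponds to $k_T\sim c_*T^{1/(2s)}$, and this sequence is lossless. Every smaller constant gives $b>b_c$ and $\Gamma(b)>M$. Monotonicity in $k$ proves the equivalence. ∎

### 4.3 Isolated omissions

For data-independent selection, some restriction on $b$ in Theorem 2(c) is necessary.

**Proposition 4 (Failure of the Gaussian constant).** *In the Gaussian model with $p=2$, suppose $\sqrt TD_{k_T}\to b<\infty$ and $b\sqrt{\log2}>c_0\Gamma(b)$. This inequality holds for $b\ge3.4M$. Then every sequence of data-independent $k_T$-selections and estimators satisfies*
$$
\liminf_{T\to\infty}\sqrt T\sup_{\theta\in\Theta}E_\theta|\widehat Q-Q(\theta)|>c_0\Gamma(b).
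$$

A selection attaining $c_0\Gamma(b)$ must follow the profile (3). It can then be made to miss a Poisson number of large coordinates with mean $\log2$. The least absolute error for predicting that count is $\sqrt{\log2}\approx0.833$ standard deviations, which exceeds $c_0\approx0.798$.

## 5 Statistical design

Choose a cutoff $K$ and $0<\epsilon\le1/4$, and put $U_K=\sum_{j\le K}q_j$ and $k'=(1-2\epsilon)k$. Draw independent indicators $I_j$, $j\le K$, with probabilities
$$
\pi_j=\min\big[1,\ \max\{f_j(k'),\ \epsilon kq_j/U_K\}\big]. \tag{6}
$$
The first term controls omission. The second, proportional to the target weights as in Neyman allocation, controls amplified noise. If more than $k$ indicators equal one, retain nothing and report zero. Otherwise use the estimator of Horvitz and Thompson (1952),
$$
\widehat Q=\sum_{j\le K}I_jq_jX_j/\pi_j. \tag{7}
$$

The exact constant in Theorem 2(c) uses a correction. Let $\chi_j(y)=\pi_j(1-\pi_j)y^3/V_0^2$ where $\pi_j(1-\pi_j)y^2\le V_0^2$, and extend it by tangent lines elsewhere. Put
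$$
\widetilde Q=\widehat Q-\frac1{\sqrt T}\sum_{j\le K}I_j(1-\pi_j)\,\chi_j\big(\sqrt Tq_jX_j/\pi_j\big). \tag{8}
$$
Cubic shrinkage of large summands follows the idea of Catoni (2012). Here it depends on the inclusion probability and vanishes for coordinates retained with certainty.

The reference Poisson model of Zhu et al. has $q_j=j^{-3/2}$, $\beta=1/2$ and $L=0.8$, so $b_c\approx0.6338$. Their threshold gives a lossless prefix length of approximately $0.810\,T^{1/3}$. Corollary 3 gives approximately $1.248\,T^{1/4}$, and no sequential selection improves this constant. These are leading-order budgets, not finite-sample guarantees.

## 6 Discussion

Preserving target precision requires polynomially fewer coordinates than identifying the target to that precision from a fixed set. Under optimal selection, the existence of a lossless plateau depends on target decay as well as constraint geometry. The guarantees average over the selection, as in design-based survey inference, and do not hold conditionally on each selected set. Two constants remain undetermined: the absolute risk for $p=2$ outside (5), and the risk at critical order when $\alpha_2\ge\alpha_1$. Neither is needed for Theorem 1 or Corollary 3.

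---

# Supplementary Material

| Main result | Section | Technical role |
|---|---|---|
| Equation (4) | A | profile asymptotics and moment identity |
| Theorems 1–2, lower bounds | B | local transfer, sign prior, weak common signal |
| Theorems 1–2, upper bounds | C | sampling error and Gaussian comparison |
| Theorem 1, Proposition 4 | D | budget criteria and isolated omissions |

## A Inclusion profile

Let $F(y)\in(0,1)$ solve $(1-F)F^{1-p}=y^p$. It decreases continuously from one to zero, and $F(y)\le\min(1,y^{-p'})$. The first equation in (3) says that $f_j=F(\lambda_k/a_j)$. Because $sp'>1$, the sum $\sum_jF(\lambda/a_j)$ decreases continuously and strictly from infinity to zero. Hence $\lambda_k$ exists, is unique, and tends to zero as $k\to\infty$.

Put $j_0=(c_q/\lambda_k)^{1/s}$. Dominated convergence and the layer-cake formula give, for $m=1,2$,
$$
\frac1{j_0}\sum_jf_j^m\to\int_0^\infty F(x^s)^m\,dx=\int_0^1mf^{m-1}(1-f)^{1/(sp)}f^{-1/(sp')}\,df .
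$$
These beta integrals equal $\kappa$ and $2r\kappa/(2r+1)$. Thus $j_0\sim k/\kappa$ and $n_k\sim k/(2r+1)$, which proves (4). Moreover, $f_j-\bar f(j/k)\to0$ uniformly for $j/k$ in compact subsets of $(0,\infty)$, where
$$
\bar f(x)=F\{(\kappa x)^s\},\qquad \int_0^\infty\bar f=1,\qquad\int_0^\infty\bar f(1-\bar f)=\frac1{2r+1}. \tag{A.1}
$$

For every $\theta$, equation (3) gives the identity
$$
\sum_jf_j(1-f_j)\,|q_j\theta_j/f_j|^p=\lambda_k^p\|\theta\|^p. \tag{A.2}
$$
Hölder's inequality then yields
$$
\sum_jq_j^2\theta_j^2(1-f_j)/f_j\le D_k^2\|\theta\|^2/L^2. \tag{A.3}
$$
Both left sides decrease when any $f_j$ is increased.

## B Lower bounds

### B.1 Combining local noise with a tail prior

We use the following consequence of the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Fix $J$ and a neighborhood $\mathcal U\subset(-L,L)^J$ of $(u_1,\ldots,u_J)$. For any estimators $d_T(X_1,\ldots,X_J)$ and any even convex loss $\ell\ge0$,
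$$
\liminf_T\sup_{\vartheta\in\mathcal U}E_\vartheta\,\ell\big(\sqrt T\{d_T-Q(\vartheta)\}\big)\ge E\ell(V_JZ),\qquad V_J^2=\sum_{j\le J}q_j^2\nu(u_j). \tag{B.1}
$$
The theorem applies because the family is differentiable in quadratic mean, with information $1/\nu$.

**Lemma B.1 (Transfer).** *Fix $i\in\{1,2\}$ and an even convex $\ell\ge0$. Let $\Pi_T$ be finitely supported priors on $\{\eta:\|\eta\|\le A\}$ under which each fixed coordinate is eventually zero. Suppose that, for every $k_T$-selection and bounded estimator $d$ applied at the parameter $\eta\sim\Pi_T$, the error $\mathcal E=\sqrt T\{d-Q(\eta)\}$ satisfies*
$$
E|\mathcal E|^i\ge\ell(E\mathcal E)-o(1), \tag{B.2}
$$
*uniformly over procedures. Then $\liminf T^{i/2}R_i^*(T,k_T)\ge E\ell\{V(u)Z\}$ whenever $\|u\|^p+A^p<L^p$.*

*Proof.* We may clip estimators to $[-B_0,B_0]$. Fix $J$, and take $\theta=\vartheta+\eta$ with $\vartheta\in\mathcal U$. For a small enough $\mathcal U$, this parameter lies in $\Theta$ for all large $T$.

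Condition on $(X_1,\ldots,X_J)=x$. With these values frozen, the procedure is a $k_T$-selection applied at $\eta$, and its law does not involve $\vartheta$. Hence
$$
d_T(x)=E\{d-Q(\eta)\mid (X_1,\ldots,X_J)=x\}
$$
is an estimator. Apply (B.2) conditionally to $d-Q(\vartheta)$ and integrate over $x$. For every $\vartheta\in\mathcal U$, the scaled maximal risk is at least
$$
E_\vartheta\,\ell\big(\sqrt T\{d_T-Q(\vartheta)\}\big)-o(1).
$$
Use (B.1) and let $J\to\infty$. ∎

The lemma also holds along subsequences. To bound the risk of a given sequence of data-independent selections, (B.2) is needed only for that sequence, since conditioning does not alter the selected set. With $\eta=0$ and $\ell(x)=|x|$, the proof applies to full observation. Together with (1), it gives $\liminf\sqrt TR_E^*(T)\ge c_0M$.

### B.2 Irregular signs

Assume $\sqrt TD_k\to b\in(0,\infty)$, where $k=k_T$. No relation between $\alpha_1$ and $\alpha_2$ is needed here.

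**The prior.** Fix $0<A<L$ and a small $\delta>0$. For integers $1\le l\le\delta^{-2}$, let the block $\{j:l\delta k<j\le(l+1)\delta k\}$ have size $N_l$, and let $\phi_l$ be the minimum of $f_j$ on it. Draw independent
$$
\mu_l\sim\operatorname{Beta}(\delta^2N_l/2,\ \delta^2N_l/2).
$$
Given these, draw independent signs $\zeta_j$, equal to $+1$ with probability $\mu_l$ in block $l$. Put
$$
q_j\eta_j=h\phi_l\zeta_j\quad\text{in block }l,\qquad h=A\lambda_kn_k^{-1/p},
$$
and $\eta_j=0$ outside the blocks. By (A.2), every realization has $\|\eta\|\le A$. Also $Th^2n_k\to(Ab/L)^2$.

**The posterior.** Let the record $\mathcal R$ contain the seed, the selected indices, their observations and their signs. Let $x_l$ be the selected fraction of block $l$, and put $y_l=x_l+\delta^2$. The likelihood factors from the selection rule and the observation noise depend only on $\mathcal R$, so they cancel in the posterior. The blocks are therefore conditionally independent, even under sequential selection. In block $l$, the posterior of $\mu_l$ is beta with parameter sum $y_lN_l$. Its mean $\widehat\mu_l$ satisfies
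$$
E(\widehat\mu_l-1/2)^2\le\operatorname{var}(\mu_l)\le(4\delta^2N_l)^{-1} \tag{B.3}
$$
for every selection.

Consider any sequence of records along which $\widehat\mu_l\to1/2$ and $x_l$ converges. The posterior-centered block sum of signs, divided by $\sqrt{N_l}$, has two parts:

- The sum of unseen signs, centered given $\mu_l$ and divided by $\sqrt{N_l}$, is conditionally asymptotically normal with variance $1-x_l$.
- The term $2(1-x_l)\sqrt{N_l}(\mu_l-\widehat\mu_l)$ is asymptotically normal with variance $(1-x_l)^2/y_l$, by the normal limit for beta laws.

The first conditional limit does not depend on $\mu_l$, so the parts are asymptotically independent. Their variances also converge. Define
$$
\Sigma^2=Th^2\sum_lN_l\phi_l^2\,\frac{(1+\delta^2)(1-x_l)}{y_l}.
$$
By compactness of the range of $(x_l)$, the quadratic Wasserstein distance between the centered posterior of $\sqrt TQ(\eta)$ and $N(0,\Sigma^2)$ tends to zero whenever all $\widehat\mu_l\to1/2$. For fixed $\delta$, this distance is bounded over all records. By (B.3), its mean square tends to zero uniformly over selections. Conditioning on $\mathcal R$ and using Jensen's inequality gives
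$$
E|\mathcal E|\ge G(E\Sigma,E\mathcal E)-o(1),\qquad E\mathcal E^2\ge E\Sigma^2+(E\mathcal E)^2-o(1). \tag{B.4}
$$

**The allocation.** Write $\iota$ for deterministic errors satisfying $\lim_{\delta\to0}\limsup_T|\iota|=0$. We have $(1+\delta^2)(1-x_l)\ge1-y_l$ and
$$
\phi^2\,\frac{1-y}{y}=2\phi-\phi^2-y+\frac{(y-\phi)^2}{y}.
$$
Riemann sums and (A.1) give $\sum_lN_l(2\phi_l-\phi_l^2)=k+n_k+\iota k$. The budget gives $\sum_lN_ly_l\le k+\iota k$. Since $k/n_k\to2r+1>1$, every record satisfies, for large $T$,
$$
\Sigma^2\ge\Big(\frac{Ab}{L}\Big)^2\Big\{1+\frac1k\sum_lN_l\frac{(y_l-\phi_l)^2}{y_l}\Big\}-\iota. \tag{B.5}
$$

Fix $0<w<Ab/L$ and take $\delta$ small. By (B.4) and (B.5), Lemma B.1 applies with $\ell(x)=G(w,x)$ for $i=1$ and $\ell(x)=w^2+x^2$ for $i=2$. The resulting bounds are $c_0\{V(u)^2+w^2\}^{1/2}$ and $V(u)^2+w^2$. For $\|u\|<L$, let $A\uparrow L\rho(u)$ and $w\uparrow b\rho(u)$. Boundary centers follow from (1). Thus
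$$
\liminf\sqrt TR_1^*\ge c_0\Gamma(b),\qquad\liminf TR_2^*\ge\Gamma(b)^2. \tag{B.6}
$$

### B.3 A weak common signal

**Lemma B.2.** *Suppose $\gamma<1$, and put $\psi(c)=\liminf_T\sqrt TR_1^*(T,\lceil cT^{\alpha_2}\rceil)$. Then $\psi(c)>c_0M$ for every $c>0$, and $\psi(c)\to\infty$ as $c\downarrow0$.*

*Proof.* Let $k=\lceil cT^{\alpha_2}\rceil$, $K=\lceil\delta T^{1/(2r)}\rceil$ and $t^2=\underline\nu/(4kT)$. Give equal prior mass to $\eta=\pm t\mathbf 1_{(K,2K]}$. Then
$$
\sqrt T|Q(\eta)|\asymp K^{1-\gamma}k^{-1/2},\qquad\|\eta\|\asymp K^{\beta+1/p}(kT)^{-1/2}.
$$
Hence, for large $T$, we have $\sqrt T|Q(\eta)|\ge2z$ and $\|\eta\|\le A$, where
$$
z=C_1c^{-1/2}\delta^{1-\gamma},\qquad A=C_2c^{-1/2}\delta^{\beta+1/p},
$$
and $C_1,C_2>0$ do not depend on $c$ or $\delta$.

In mean parametrization,
$$
\mathrm{KL}(P_x,P_{x'})=\int_x^{x'}\frac{y-x}{\nu(y)}\,dy\le\frac{(x-x')^2}{2\underline\nu}.
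$$
Each selected coordinate therefore contributes at most $1/(2k)$ to the divergence between the two data laws. By the chain rule, the total is at most $1/2$ for every sequential selection. Pinsker's inequality bounds the total variation by $1/2$, so the two-point bound gives $E|\mathcal E|\ge z$.

Thus (B.2) holds with $\ell(x)=\max(|x|,z)=(|x+z|+|x-z|)/2$. Consequently
$$
\psi(c)\ge G\{V(u),z\}\quad\text{whenever }\|u\|^p+A^p<L^p .
$$

First take $u=0$ and choose $\delta$ so that $A=L/2$. As $c\downarrow0$, we have $\delta\to0$ and $z\asymp\delta^{-r}\to\infty$. This proves the second assertion.

Next fix $c$, take $\delta$ small, and use $u=(1-2A^p/L^p)u'$ with $u'\in\Theta$. Optimizing over $u'$ and using (1) and the formula for $\partial_aG$ gives, with $C_3>0$,
$$
\psi(c)\ge c_0M+C_3z^2-C_4A^p .
$$
Here $z^2\asymp\delta^{2-2\gamma}$ and $A^p\asymp\delta^{p\beta+1}$. Since $2-2\gamma<1<p\beta+1$, the right side exceeds $c_0M$ for small $\delta$. ∎

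## C Upper bounds

### C.1 The Horvitz–Thompson estimator

Assume $\liminf k/T^\alpha>0$, and use (6) with $\epsilon\ge1/\log T$. The expected number of selected coordinates is at most $(1-\epsilon)k$. By Bernstein's inequality, the budget is exceeded with probability at most $e^{-\epsilon^2k/2}$. This is smaller than any inverse power of $T$, and the error on that event is at most $B_0$. We may therefore analyze (7) and (8) without the overflow rule.

Put $e_j=\sqrt T(X_j-\theta_j)$ and $h_j=\sqrt Tq_j\theta_j/\pi_j$. Then $\sqrt T\{\widehat Q-Q(\theta)\}=N+S+R$, where
$$
N=\sum_{j\le K}q_je_j,\qquad S=\sum_{j\le K}(I_j-\pi_j)h_j,\qquad
R=\sum_{j\le K}\Big(\frac{I_j}{\pi_j}-1\Big)q_je_j-\sqrt T\sum_{j>K}q_j\theta_j .
$$
The variables $N$ and $S$ are independent and centered. By (A.3) and (6),
$$
EN^2\le M^2,\qquad ES^2\le TD_{k'}^2,\qquad ER^2\le\bar\nu\Delta+TB_K^2, \tag{C.1}
$$
where
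$$
\Delta=\sum_{j\le K}q_j^2\,\frac{1-\pi_j}{\pi_j}\le\frac{U_K^2}{\epsilon k}.
$$

Let $K_0=\lceil T^{1/(2r)}\rceil$. Then $U_{K_0}^2$ is $O(T^{\alpha_2})$ if $\gamma<1$, and $O(\log^2T)$ otherwise. Taking $K=K_0$ and $\epsilon=1/4$ bounds every term in (C.1), so $\sqrt TR_1^*=O(1)$.

Under the hypotheses of Theorem 1(b) or Theorem 2, we have $U_{K_0}^2/k\to0$. Let $K/K_0\to\infty$ and $\epsilon\to0$ slowly enough that $U_K^2/(\epsilon k)\to0$. Then $\Delta\to0$ and $ER^2\to0$, uniformly on $\Theta$. Also $\pi_j=1$ eventually for each fixed $j$.

Under Theorem 1(b), $ES^2\to0$; put $b=0$ in that case. In both cases, $\sqrt TD_{k'}\to b$.

Take parameters $\theta_T$ that nearly maximize the risk. From any subsequence, extract one along which $\theta_T\to u\in\Theta$ coordinatewise and $w_T^2:=ES^2\to w^2$. The first $J$ coordinates eventually contribute nothing to $S$. Applying (A.3) to the remaining coordinates and letting $J\to\infty$ gives
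$$
w\le b\rho(u). \tag{C.2}
$$
Third moments are uniformly bounded on $[-L,L]$, so the central limit theorem applies to each fixed prefix of $N$. The remainder has variance at most $\bar\nu\sum_{j>J}q_j^2$. Hence $N$ converges to $N\{0,V(u)^2\}$ in distribution and in second moment. In risk calculations we may thus replace it by $V(u)Z$, independent of $S$.

The scaled squared risk tends to $V(u)^2+w^2\le\Gamma(b)^2$. With (B.6), this proves Theorem 2(a).

Concavity of $G$ in $a^2$ gives
$$
E|V(u)Z+S|=E\,G\{V(u),S\}\le G\{V(u),(ES^2)^{1/2}\}. \tag{C.3}
$$
This proves the upper bound $H(b)$ in Theorem 2(c). For $b=0$ it gives $\limsup\sqrt TR_1^*\le c_0M$. Since $R_E^*\le R_1^*$, Section B.1 now yields $\sqrt TR_E^*\to c_0M$ and Theorem 1(b).

If $p>2$, then (A.2) gives
$$
\sum_jE|(I_j-\pi_j)h_j|^p\le\sum_j\pi_j(1-\pi_j)|h_j|^p\le(\sqrt TD_{k'})^p\,n_{k'}^{1-p/2}\to0 .
$$
Lyapunov's theorem gives $S\Rightarrow N(0,w^2)$, and the second moments are bounded. The scaled absolute risk therefore tends to $c_0\{V(u)^2+w^2\}^{1/2}\le c_0\Gamma(b)$. With (B.6), this proves Theorem 2(b).

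### C.2 A Gaussian comparison for unequal probabilities

**Lemma C.1.** *Let $I_j$ be finitely many independent Bernoulli variables with means $\pi_j\in(0,1)$, and put $\bar\pi_j=1-\pi_j$. For real $h_j$, let $\sigma_j^2=\pi_j\bar\pi_jh_j^2$, and suppose $w^2=\sum_j\sigma_j^2\le1$. Define*
$$
g_j=h_j(1-\bar\pi_j\sigma_j^2),\qquad\widetilde S=\sum_j(I_jg_j-\pi_jh_j).
$$
*Then $E\widetilde S^2\le w^2$. If $w\le1/3$, $v\ge1$ and $Z$ is independent of $(I_j)$, then*
$$
E|vZ+\widetilde S|\le c_0\sqrt{v^2+w^2}.
$$

*Proof. Second moment.* Write $\widetilde S=m+\sum_jY_j$, where $Y_j=g_j(I_j-\pi_j)$ and $m=-\sum_j\pi_j\bar\pi_jh_j\sigma_j^2$. Put $\tau_j^2=EY_j^2\le\sigma_j^2$, $\tau^2=\sum_j\tau_j^2$ and $\mathcal A=\sum_j\bar\pi_j\sigma_j^4$. Cauchy–Schwarz and direct expansion give
$$
m^2\le w^2\sum_j\pi_j\bar\pi_j\sigma_j^4,\qquad\tau^2\le w^2-2\mathcal A+w^2\sum_j\bar\pi_j^2\sigma_j^4 .
$$
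Adding these gives $E\widetilde S^2\le w^2-(2-w^2)\mathcal A\le w^2$.

Now let $w\le1/3$. Then $m^2\le\mathcal A/9$ and $w^2-\tau^2\ge17\mathcal A/9$. Concavity of the square root and $\sqrt{v^2+w^2}\le\sqrt{10}\,v/3$ yield
$$
\sqrt{v^2+\tau^2}+\frac{m^2}v\le\sqrt{v^2+w^2}-\Big(\frac{17}{6\sqrt{10}}-\frac19\Big)\frac{\mathcal A}v
\le\sqrt{v^2+w^2}-\frac3{4v^3}\sum_j\bar\pi_j\tau_j^4. \tag{C.4}
$$

*Trigonometric bounds.* With $\omega(y)=y^4/(24+2y^2)$,
$$
\cos y-1+y^2/2\ge\omega(y),\qquad(y-\sin y)^2\le\tfrac23y^2\omega(y). \tag{C.5}
$$
The first inequality is equivalent to $\csc^2x\ge x^{-2}+1/3$ at $x=y/2$. This follows from the positive Laurent coefficients of $\csc^2$ when $|x|<\pi$, and from $\csc^2x\ge1$ otherwise. It can be rewritten as $1-\cos y\le(y^2/2)/(1+y^2/12)$. Integrating this form and applying Cauchy–Schwarz gives, for $y\ge0$,
$$
(y-\sin y)^2\le\int_0^y\frac{x^2}2\,dx\int_0^y\frac{x^2/2}{(1+x^2/12)^2}\,dx\le\frac{y^3}6\cdot\frac{y^3/6}{1+y^2/12}.
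$$
The last step follows by comparing derivatives of the second factors. This proves (C.5).

*Characteristic function.* Let $\varphi_j(t)=Ee^{\mathrm itY_j}$. We have $|\varphi_j-1|\le\tau_j^2t^2/2$, and $|e^z-1-z|\le|z|^2/2$ for $\operatorname{Re}z\le0$. Telescoping gives
$$
\Big|\prod_j\varphi_j-\exp\sum_j(\varphi_j-1)\Big|\le\frac{t^4}8\sum_j\tau_j^4 .
$$
Write $\sum_j(\varphi_j-1)=-\tau^2t^2/2+d_1+\mathrm id_2$ with $d_1,d_2$ real, and put
$$
\Omega(x)=\sum_jE\frac{Y_j^4}{24+2xY_j^2},\qquad x\ge0.
$$
This function is nonincreasing and convex. By (C.5), the centering of $Y_j$ and Cauchy–Schwarz,
$$
t^4\Omega(t^2)\le d_1\le\tau^2t^2/2,\qquad d_2^2\le\tfrac23\tau^2t^6\Omega(t^2).
$$
Moreover,
$$
e^{-\tau^2t^2/2+d_1}\cos(mt+d_2)\ge e^{-\tau^2t^2/2}(1+d_1)-m^2t^2-d_2^2 .
$$
Combining these bounds with $e^{-\tau^2t^2/2}\ge1-\tau^2t^2/2$ gives
$$
E\cos(t\widetilde S)\ge e^{-\tau^2t^2/2}-m^2t^2+t^4\Big\{\Omega(t^2)\big(1-\tfrac76\tau^2t^2\big)-\tfrac18\sum_j\tau_j^4\Big\}. \tag{C.6}
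$$

*Integration.* We use
$$
E|vZ+\widetilde S|=\frac2\pi\int_0^\infty\frac{1-e^{-v^2t^2/2}E\cos(t\widetilde S)}{t^2}\,dt .
$$
The measure $(2/\pi)t^2e^{-v^2t^2/2}dt$ on $(0,\infty)$ has mass $c_0/v^3$. After normalization, the mean of $t^2$ is $3/v^2\le3$. Both $\Omega(t^2)$ and $1-\frac76\tau^2t^2$ are nonincreasing in $t$. Chebyshev's association inequality and Jensen's inequality therefore bound the mean of their product below by
$$
(1-\tfrac72\tau^2)\,\Omega(3)\ge\tfrac35\Omega(3).
$$
Hence (C.6) gives
$$
c_0^{-1}E|vZ+\widetilde S|\le\sqrt{v^2+\tau^2}+\frac{m^2}v+\frac1{v^3}\Big\{\frac18\sum_j\tau_j^4-\frac35\Omega(3)\Big\}.
$$
On $\{I_j=0\}$ we have $Y_j^2=\tau_j^2\pi_j/\bar\pi_j$. Since $\tau_j^2\le1/9$, it follows that
$$
\Omega(3)\ge\sum_j\frac{\tau_j^4\pi_j^2}{24\bar\pi_j+2/3}.
$$
In view of (C.4), it remains to check that
$$
\frac34\bar\pi_j+\frac35\,\frac{\pi_j^2}{24\bar\pi_j+2/3}\ge\frac18 .
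$$
For $\bar\pi_j\ge1/6$, the first term suffices. Otherwise put $x=\bar\pi_j+1/36$. The left side is at least
$$
\frac{3x}4+\frac5{288x}-\frac1{48}\ge2\sqrt{\frac5{384}}-\frac1{48}>\frac18 .\qquad∎
$$

### C.3 Exactness in Theorem 2(c)

Use (8) with the tuning of Section C.1. We have $|\chi_j'|\le3$, and $\chi_j'$ is Lipschitz with constant $3/V_0$. The variables
$$
\xi_j=I_j(1-\pi_j)\{\chi_j(h_j+q_je_j/\pi_j)-\chi_j(h_j)\}
$$
are independent. Since $e_j$ is centered, Taylor's inequality and the derivative bound give
$$
\sum_j|E\xi_j|\le\frac{3\bar\nu\Delta}{2V_0},\qquad\sum_jE\xi_j^2\le9\bar\nu\Delta .
$$
Thus $\sum_j\xi_j\to0$ in mean square, uniformly on $\Theta$.

Because $b<V_0$, eventually $w_T\le V_0$, and each $h_j$ lies in the cubic range of $\chi_j$. Up to a term vanishing in mean square, the scaled error of $\widetilde Q$ is therefore $N+V_0\widetilde S$. Here $\widetilde S$ is the sum in Lemma C.1 for the values $h_j/V_0$, omitting indices with $\pi_j=1$. It is independent of $N$.

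Take near-maximizing parameters for this estimator and pass to subsequences as in Section C.1. If $w<V_0/3$, apply Lemma C.1, first increasing the Gaussian scale to $V_0$ if necessary. The scaled risk is asymptotically at most
$$
c_0\big[\max\{V(u),V_0\}^2+w^2\big]^{1/2}\le c_0\Gamma(b),
$$
by (C.2) and $\Gamma(b)^2\ge V_0^2+b^2$.

If $w\ge V_0/3$, then $b\rho(u)\ge V_0/3$. The second-moment bound in Lemma C.1 and the argument for (C.3) give the upper bound $G\{V(u),b\rho(u)\}$. By (5), this is at most $c_0\Gamma(b)$. Together with (B.6), this completes Theorem 2. ∎

## D Budget criteria and isolated omissions

### D.1 Completion of Theorem 1

Section C.1 proves the full-experiment limit, part (b), and sufficiency in part (a).

For necessity in (a), suppose $\liminf k_T/T^\alpha=0$. For every $c>0$, we then have $k_T\le\lceil cT^\alpha\rceil$ infinitely often. The scaled lower bound at the latter budget diverges as $c\downarrow0$. This follows from (4), (B.6) and $\Gamma(b)\ge b$ when $\alpha=\alpha_1$, and from Lemma B.2 when $\alpha=\alpha_2$. Monotonicity in $k$ shows that $\Lambda_T$ is unbounded.

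For (c), note first that $b_\circ=0$ when $p>2$. Indeed, for $x$ near one, choose $u'$ with $V(u')\ge M-(1-x)$ and put $u=xu'$. By (1), $M^2-V(u)^2=O(1-x)$, whereas $\rho(u)^2\ge(1-x)^{2/p}$.

If $\alpha_2\ge\alpha_1$, Lemma B.2 gives $\liminf\Lambda_T>1$ at every budget $\lceil cT^\alpha\rceil$. If $\alpha_1>\alpha_2$ and $b_\circ=0$, then $\Gamma(b)>M$ for every $b>0$, and (B.6) gives the same conclusion. In both cases, monotonicity shows that losslessness requires $k_T/T^\alpha\to\infty$.

In the remaining case, (2) gives
$$
c_0^{-2}G\{V(u),b\rho(u)\}^2\le V(u)^2+b^2\rho(u)^2\Big\{1+\frac{b^2}{4V(u)^2}\Big\}\le M^2
$$
for all $u$, once $b>0$ is small enough. The upper bound in Theorem 2(c) then supplies a lossless budget of order $T^\alpha$. ∎

### D.2 Proof of Proposition 4

Here $\Gamma(b)^2=M^2+b^2$. The numerical assertion follows from $(2/\pi)/(\log2-2/\pi)<3.4^2$. If the conclusion fails, then by (B.6) the scaled maximal risk tends to $c_0\Gamma(b)$ along a subsequence. We work along that subsequence.

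**The profile is forced.** For a bounded interval $\mathcal I\subset(0,\infty)$ that is bounded away from zero, put
$$
d_{\mathcal I}=\Big|\frac1k\#\{j\text{ selected}:j/k\in\mathcal I\}-\int_{\mathcal I}\bar f\Big|.
$$
Apply Cauchy–Schwarz to the blocks in (B.5) contained in $k\mathcal I$, using $\sum_lN_ly_l\le k+\iota k$. This gives
$$
\Sigma^2\ge(Ab/L)^2(1+d_{\mathcal I}^2)-\iota .
$$
The variable $d_{\mathcal I}$ depends only on the seed. Suppose it does not tend to zero in probability. For $A$ near $L$ and small $\delta$, a further subsequence then has $E\Sigma\ge w$ for some fixed $w>b$. By (B.4) and Lemma B.1 at $u=0$, its scaled risk is asymptotically at least $c_0\sqrt{M^2+w^2}$, a contradiction. Hence $d_{\mathcal I}\to0$ in probability for every such interval.

**A sparse prior.** Take $\mathcal I=(y,y+y^2]$ for small $y>0$. Let $N_y$ be the number of indices in $k\mathcal I$, and let $m_y$ be the average of $1-\bar f$ on $\mathcal I$. Since $\bar f(x)=\{1+(\kappa x)^{2s}\}^{-1}$, we have $m_y\to0$ and
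$$
(1-\bar f)/\bar f=m_y\{1+o(1)\}
$$
uniformly on $\mathcal I$ as $y\downarrow0$.

Fix $0<z<b/\sqrt{\log2}$. For $j\in k\mathcal I$, put $\sqrt Tq_j\theta_j=z\zeta_j$, where the $\zeta_j$ are independent Bernoulli variables with mean $\log2/(m_yN_y)$. Set all other coordinates to zero. By (3),
$$
\frac{\|\theta\|^2}{L^2}=\frac{z^2}{TD_k^2}\sum_j\zeta_j\,\frac{1-f_j}{f_j}.
$$
The variable $m_y\sum_j\zeta_j$ has mean $\log2$ and variance at most $m_y\log2$. Hence $P(\theta\notin\Theta)\to0$ as first $T\to\infty$ and then $y\downarrow0$. The Gaussian observation law is defined outside $\Theta$ as well.

Condition on the seed, the observations and the selected $\zeta_j$. The sum of the unselected $\zeta_j$ is binomial. Because $d_{\mathcal I}\to0$, its conditional law converges in total variation, in probability, to that of $\mathcal N\sim\operatorname{Pois}(\log2)$.

Truncate the scaled loss at $zC$. Parameters outside $\Theta$ then contribute at most $zC\,P(\theta\notin\Theta)$ to the Bayes risk. Letting $T\to\infty$ and then $y\downarrow0$ gives
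$$
c_0\Gamma(b)\ge z\inf_{x\in\mathbb R}E\min(|\mathcal N-x|,C).
$$
Since $P(\mathcal N=0)=1/2$, zero is a median, and $\inf_xE|\mathcal N-x|=\log2$. The truncated expectations converge uniformly on $|x|\le2$ as $C\to\infty$. For $|x|>2$ and $C\ge2$, they are at least one. Thus the infimum tends to $\log2$. Letting $z\uparrow b/\sqrt{\log2}$ gives $c_0\Gamma(b)\ge b\sqrt{\log2}$, contrary to the hypothesis. ∎
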